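# How Far Must a Sampler See? The Curse of Horizon for Self-Avoiding Walks via Conditional Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rosenbluth estimator counts $n$-step self-avoiding walks by sequential importance sampling, and its variance has long been believed to be exponential in $n$. The classical remedy is to inspect more of the surroundings before each step, but it has not been known how much inspection is needed. We study this question through conditional importance sampling. In every dimension $d\ge2$, we show that every sampler of fixed range needs exponentially many runs, even with an oracle that detects all traps. For $d\ge5$ we find the exact exponent of the trade-off: the best sampler of range $R$ has relative entropy $nR^{6-2d+o(1)}$. The critical range is therefore $n^{1/(2d-6)+o(1)}$. Above it one run suffices, and below it stretched-exponentially many are required. It follows that in these dimensions no choice of look-ahead makes the scanning method polynomial.

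## 1 Introduction

Growing a self-avoiding walk step by step, and weighting it by the inverse of its probability, is one of the oldest uses of sequential importance sampling (Hammersley & Morton, 1954; Rosenbluth & Rosenbluth, 1955). The method deteriorates on long walks because runs get trapped and weights spread out (Batoulis & Kremer, 1988; Sokal, 1994). Bousquet-Mélou (2014) records the belief that its variance is exponential in the length.

The scanning method (Meirovitch, 1982) addresses both effects by looking $b$ steps ahead. It is the Rosenbluth rule when $b=1$ and is exact when $b=n$. This leaves open whether a bounded look-ahead, or any other local rule, can remove the exponential cost, and if not, how fast the range must grow. A logarithmic look-ahead, for example, would still take polynomial time per run. We know of no earlier rigorous answer to either question.

We approach the problem with the framework of Liu, Bacon & Brunskill (2020) for off-policy evaluation. They compare estimators by conditioning the likelihood ratio on a statistic at each stage, and show that the comparison depends on how the stages interact. They also derive exponential variance from a positive average one-step divergence, using martingale concentration. Their theorems require an ergodic Markov chain, whereas the state of a growing walk never recurs. Their method nevertheless applies.

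Section 3 constructs a configuration in which no local statistic determines the correct step. Section 4 sets up the conditioning argument. Section 5 proves an exponential lower bound for every fixed range and every $d\ge2$. Section 6 contains our main result, upper and lower bounds with the same exponent for $d\ge5$. In five dimensions, for instance, a sampler must see to distance about $n^{1/4}$, and this is enough, although the walk has diameter about $n^{1/2}$.

## 2 Notation and Problem Setting

Let $\Omega_n$ be the set of $n$-step nearest-neighbour self-avoiding walks $\omega$ from the origin of $\mathbb Z^d$. Put $c_n=|\Omega_n|$ and $\kappa=\lim c_n^{1/n}$, so that $c_n\ge\kappa^n$. We write $\omega[s,t]$ for a subpath, $\tau_t=\omega[0,t]$ for the history, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

The *target* $\pi$ is the uniform law on $\Omega_n$, with step probabilities $\pi_t(a)=\pi(a\mid\tau_t)$. A *sampler* $\mu$ is a law on $n$-step paths with step probabilities $\mu_t$, positive on $\Omega_n$. Let

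$$\rho=\frac{\pi(\omega)}{\mu(\omega)},\qquad \mathcal D(\mu)=\mathbb E_\pi\log\rho=\sum_{t<n}\mathbb E_\pi\,\mathrm{KL}(\pi_t\|\mu_t).$$

One run returns $\mathbf 1\{\omega\in\Omega_n\}/\mu(\omega)=c_n\rho$, an unbiased estimate of $c_n$. We write $\bar\rho_N$ for the average of $\rho$ over $N$ independent runs. By Jensen's inequality, the relative variance satisfies $\mathrm{Var}_\mu(\rho)\ge e^{\mathcal D(\mu)}-1$.

**Definition 1 (Range).** Let $R\ge1$ be an integer. A sampler has *range $R$* if $\mu_t$ is a function of

$$\phi_t^R=\big(t,\ \{(i,\omega_i-\omega_t): i\le t,\ |\omega_i-\omega_t|\le R\}\big).$$

It has *range $R$ with $M$-valued advice* if $\mu_t$ may also depend on $\omega_t$ and on an arbitrary statistic $\psi_t(\tau_t)\in\{1,\dots,M\}$. All these functions may depend on $n$.

The *scanning method* with look-ahead $b$ takes $\mu_t(a)$ proportional to the number of self-avoiding continuations of length $\min(b,n-t)$ that begin with $a$, and uniform if there are none. It has range $b$. An oracle that lists the steps from which the walk can be completed is $2^{2d}$-valued advice.

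The *weight* of a $j$-step path is $\kappa^{-j}$. Let $h_z(\tau)$ be the total weight of the $z$-step self-avoiding continuations of $\tau$. Let $G_m(x)$ be the weight of the self-avoiding walks from $0$ to $x$ with at least $m$ steps, and put $G=G_0$. We use two published results.

**Fact 1 (Kesten, 1963; Madras & Slade, 1993, Theorem 7.2.3).** Let $d\ge2$. Suppose that self-avoiding walks can contain arbitrarily many translates of a walk $P$. Then for some $\lambda>0$ and all $n$, the $\pi$-probability that $P$ occurs fewer than $2\lambda n$ times is at most $2e^{-\lambda n}$.

**Fact 2 (Hara & Slade, 1992, for (i)–(iii); Hara, 2008, for (iv)).** Let $d\ge5$.

- (i) The sequence $c_n\kappa^{-n}$ converges. In particular $A=\sup_n c_n\kappa^{-n}$ is finite.
- (ii) The uniform walk, rescaled by $\sqrt n$, converges to Brownian motion in the uniform topology.
- (iii) For each fixed walk $\eta$, the $\pi$-probability of beginning with $\eta$ converges as $n\to\infty$.
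- (iv) $G(x)\le C(1+|x|)^{2-d}$.

## 3 A Counterexample to Bounded Look-Ahead

One might expect a local view and a trap detector to determine the correct step probabilities. The following configuration shows that they do not.

Fix $R$ and $M$, and let $B=R+M+3$. For $R+1\le k\le R+M+1$, define the planar walk $W_k$ as follows. It starts at $S=(0,3)$, steps to $(0,2)$, and runs east to $(B+1,2)$ with one detour through $(k,1)$ and $(k+1,1)$. It then runs south to $(B+1,-1)$, west to $(-1,-1)$, and through $(-1,0)$ to $T=(0,0)$.

```
    S
    |
    o---o---o---o   o---o---o
                |   |       |
X   .   .   .   o---o   .   o
                            |
o---T   .   .   .   .   .   o
|                           |
o---o---o---o---o---o---o---o
```

*Figure 1. The walk $W_3$ for $R=M=1$. The only exit is $X=(-1,1)$.*

From $T$ the walk can step north and leave, or first make an excursion to the east. The number of possible excursions depends on $k$, which the sampler cannot see.

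Let $P$ be $W_{R+1}$ followed by straight segments through $(0,1)$, $(-1-B,1)$, $(-1-B,2)$, $(-1,2)$ and $(-1,3)$. For $d\ge3$ all these walks receive a common prefix that seals the remaining directions (Appendix A). Let $\ell_0$ be the common length of the $W_k$, and $\ell$ the length of $P$. Let $I_t$ indicate that $\omega[t,t+\ell]$ is a translate of $P$, and put $\vartheta_t=\mathbb E_\pi[I_t\mid\tau_t]$.

**Lemma 1.** Let $\phi_t=(\phi_t^R,\omega_t,\psi_t)$ for any $M$-valued advice $\psi_t$. For $t\le n-\ell$,

$$\mathbb E_\pi\Big[\mathrm{Var}_\pi\big(\pi_{t+\ell_0}(\text{north})\mid\tau_t,\phi_{t+\ell_0}\big)\,\Big|\,\tau_t\Big]\ge\vartheta_t^5/2 .$$

## 4 Conditional Importance Sampling for Growth Samplers

We now relate such conditional variances to the quality of a sampler. Write $D_t=1-\sum_a\sqrt{\pi_t(a)\mu_t(a)}$ for the one-step squared Hellinger distance.

**Lemma 2.** Among samplers for which each $\mu_t$ is a function of a given statistic $\phi_t$, the quantity $\mathcal D$ is minimized by $\mu_t=\mathbb E_\pi[\pi_t\mid\phi_t]$. Every such sampler satisfies, for $s\le t$ and each step $a$,

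$$\mathbb E_\pi[D_t\mid\tau_s]\ge\tfrac12\,\mathbb E_\pi\big[\mathrm{Var}_\pi(\pi_t(a)\mid\tau_s,\phi_t)\mid\tau_s\big].$$

The best sampler of range $R$ is thus a stage-dependent conditional expectation. We denote its relative entropy by $\mathcal D_n(R)$.

To bound $\mathcal D_n(R)$ from above, we compare $\pi$ with a measure $Q$ that permits some self-intersections. If $H$ is the event that one occurs, the importance weight of $\pi$ against $Q$ is proportional to $1-\mathbf 1_H$. Its conditional expectation given $\tau_t$ is proportional to $1-q_t$, where $q_t=Q(H\mid\tau_t)$.

**Lemma 3.** Let $Q$ be a finite measure on $n$-step paths, with step probabilities $Q_t$, such that $\pi=Q(\cdot\mid H^c)$ and $Q(H^c)\ge1$. For every stopping time $\sigma$ with $s\le\sigma\le n$,

$$\mathbb E_\pi\sum_{t=s}^{\sigma-1}\mathrm{KL}(\pi_t\|Q_t)\le\int q_\sigma^2\,dQ .$$

The lemma gives two savings. Conditioning replaces the probability of a collision by the square of its conditional probability. Treating the stages jointly means that this square is paid once per block of steps. Both savings are needed for the correct exponent.

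## 5 Fixed-Range Analysis

**Theorem 1 (Samplers of fixed range).** For all $d\ge2$, $R$ and $M$, there is $c=c(d,R,M)>0$ such that every sampler of range $R$ with $M$-valued advice satisfies

$$\mathbb E_\mu\sqrt\rho\le3e^{-cn},\qquad \mathrm{Var}_\mu(\rho)\ge\tfrac19e^{2cn}-1 .$$

If $N\le e^{cn/2}$, then $\bar\rho_N\le e^{-cn/2}$ with probability at least $1-3e^{-cn/2}$.

The theorem covers the Rosenbluth rule and scanning with any fixed look-ahead. For those rules, trapping is an obvious source of loss. The theorem shows that an exponential loss remains after all traps are removed, however the step probabilities are tuned.

*Proof Sketch.* By Fact 1, $\sum_tI_t$ is linear in $n$. Lemmas 1 and 2 compare $I_t$ with $D_{t+\ell_0}$ after both are conditioned on $\tau_t$. The errors made by this conditioning form $\ell$ interleaved martingales, so $\sum_tD_t$ is linear too. $\square$

## 6 Growing-Range Analysis

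We now let $R$ grow, and assume $d\ge5$ throughout. The basic quantity is

$$\theta_m=m^{2-d/2}.$$

It is the order of the probability that the parts of a path before and after a block of $m$ steps collide, when they are allowed to. Put $\Gamma_m(x)=(\sqrt m+|x|)^{2-d}$.

**Lemma 4.**

- (a) $G_m\le C\Gamma_m$. Moreover $\|\Gamma_m\|_2^2$ and $\|G*\Gamma_m\|_\infty$ are at most $C\theta_m$, and $(G*G)(x)\le C(1+|x|)^{4-d}$.
- (b) For each $p$, the $j$-step self-avoiding walks of diameter greater than $u\sqrt j$ have weight at most $C_pu^{-p}$.
- (c) For each $\varepsilon>0$, the weight of $\{\beta\in\Omega_m:|h_z(\beta)-h_m(\beta)|>\varepsilon\}$ tends to $0$ as $m\to\infty$, uniformly in $z\ge m$.

**Theorem 2 (Lower bound).** There are $c,C,\varepsilon_0>0$ such that, for all $R\ge1$ and $n\ge CR^2$,

$$\mathcal D_n(R)\ge c\,nR^{6-2d}.$$

Moreover, if a sampler of range $R$ has $\mathbb E|\bar\rho_N-1|\le\varepsilon_0$, then $N\ge c\exp(c\,nR^{6-2d})$.

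*Proof Sketch.* Take $m$ to be a large multiple of $R^2$, and consider two histories that share their last $m$ steps. The sampler treats them identically until the older part of one comes into view. The target makes approaching its own older part less likely, by an amount of order $\theta_m$. The sampler therefore errs by order $\theta_m$ after one of the two histories. This costs $\theta_m^2$ in each of about $n/m$ blocks. $\square$

**Theorem 3 (Upper bound).** For every $\delta>0$ and all $n,R\ge1$,

$$\mathcal D_n(R)\le C_\delta\,nR^{6-2d+\delta}.$$

*Proof Sketch.* In each block, the sampler follows the uniform law that ignores the distant sites of the past. We apply Lemma 3 at a time when the tip has many continuations. At that time the conditional probability of hitting an ignored site is about $R^{4-d}$. $\square$

Together, the two theorems locate the critical range.

**Corollary 1.** Let $R=\lceil n^\gamma\rceil$ with $\gamma>0$, and fix $0<\varepsilon\le\varepsilon_0$.

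1. If $\gamma>1/(2d-6)$, some sampler of range $R$ has $\mathbb E_\mu|\rho-1|\to0$.
2. If $\gamma<1/(2d-6)$, the least $N$ for which some sampler of range $R$ has $\mathbb E|\bar\rho_N-1|\le\varepsilon$ is $\exp\big(n^{1-(2d-6)\gamma+o(1)}\big)$.

Most continuations examined by the scanning method stay within distance about $\sqrt b$. This gives a stronger bound than setting $R=b$.

**Corollary 2.** Let $0<\delta<1$ and $n\ge C_\delta b^{1+\delta}$. Scanning with look-ahead $b$ satisfies

$$\log\big(1+\mathrm{Var}_\mu(\rho)\big)\ge\mathcal D(\mu)\ge c_\delta\,n\,b^{3-d-\delta}.$$

Polynomial variance thus requires $b\ge n^{1/(d-3)-o(1)}$. If $b\le n^{1/(d-2)}$, the variance is at least $\exp(n^{1/(d-2)-o(1)})$. If $b$ is larger, enumerating the continuations for the first step already costs that much.

## 7 Related Work

Sokal (1994, Section 4.2) surveys the Rosenbluth and scanning methods, including the numerical evidence of Batoulis & Kremer (1988). Bassetti & Diaconis (2006) and Bousquet-Mélou (2014) compute variances for directed and partially directed versions of Knuth's sampler for walks crossing a square. Bezáková et al. (2012) prove exponential underestimation for a sequential sampler of contingency tables. Each of these results concerns a specified rule. Our lower bounds hold for all rules of a given range, and Theorem 3 matches the exponent of Theorem 2.

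The stage-dependent conditioning viewpoint, and the route from one-step divergence to exponential variance, come from Liu, Bacon & Brunskill (2020). In Theorem 1, Kesten's theorem takes the place of their ergodicity and drift assumptions. Products of Hellinger affinities go back to Kakutani (1948). We convert the size of $\log\rho$ into a number of runs by the truncation argument of Chatterjee & Diaconis (2018). Lemma 2 is standard.

The proof of Theorem 2 combines Le Cam's two-point method with second-moment and last-intersection arguments familiar for random walks (Lawler, 1991). Estimates close to Lemma 4 appear in Hara & Slade (1992) and Madras & Slade (1993), and we derive the forms we need. Markering (2024) likewise studies high-dimensional walks from counting and two-point estimates alone. The finite-memory walks of Kesten (1964) forget old steps altogether, whereas our samplers see an old step whenever it is nearby.

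Methods that resample or backtrack (Grassberger, 1997; Randall & Sinclair, 2000) fall outside Definition 1. Our bounds do not apply to them.

## 8 Discussion

No fixed range removes the exponential cost of growing self-avoiding walks, in any dimension $d\ge2$. For $d\ge5$, the range that removes it is $n^{1/(2d-6)+o(1)}$.

Theorem 3 concerns the information available to a sampler. It controls relative entropy and the number of runs, but not the variance, and we do not claim that its rule can be computed efficiently. For scanning we prove only the lower bound. For $d\le4$ we obtain no rate in $R$, because our argument needs estimates of the kind in Fact 2.

## References

- Bassetti, F. and Diaconis, P. Examples comparing importance sampling and the Metropolis algorithm. *Illinois J. Math.* 50, 2006.
- Batoulis, J. and Kremer, K. Statistical properties of biased sampling methods for long polymer chains. *J. Phys. A* 21, 1988.
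- Bezáková, I., Sinclair, A., Štefankovič, D. and Vigoda, E. Negative examples for sequential importance sampling of binary contingency tables. *Algorithmica* 64, 2012.
- Bousquet-Mélou, M. On the importance sampling of self-avoiding walks. *Combin. Probab. Comput.* 23, 2014. arXiv:1106.1876.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018. arXiv:1511.01437.
- Grassberger, P. Pruned-enriched Rosenbluth method. *Phys. Rev. E* 56, 1997.
- Hammersley, J. M. and Morton, K. W. Poor man's Monte Carlo. *J. Roy. Statist. Soc. B* 16, 1954.
- Hara, T. Decay of correlations in nearest-neighbor self-avoiding walk, percolation, lattice trees and animals. *Ann. Probab.* 36, 2008.
- Hara, T. and Slade, G. Self-avoiding walk in five or more dimensions. I. The critical behaviour. *Comm. Math. Phys.* 147, 1992.
- Kakutani, S. On equivalence of infinite product measures. *Ann. of Math.* 49, 1948.
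- Kesten, H. On the number of self-avoiding walks, I and II. *J. Math. Phys.* 4, 1963, and 5, 1964.
- Lawler, G. F. *Intersections of Random Walks.* Birkhäuser, 1991.
- Liu, Y., Bacon, P.-L. and Brunskill, E. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*, 2020. arXiv:1910.06508.
- Madras, N. and Slade, G. *The Self-Avoiding Walk.* Birkhäuser, 1993.
- Markering, M. Two-sided infinite self-avoiding walk in high dimensions. Preprint, 2024.
- Meirovitch, H. A new method for simulation of real chains: scanning future steps. *J. Phys. A* 15, 1982.
- Randall, D. and Sinclair, A. Self-testing algorithms for self-avoiding walks. *J. Math. Phys.* 41, 2000.
- Rosenbluth, M. N. and Rosenbluth, A. W. Monte Carlo calculation of the average extension of molecular chains. *J. Chem. Phys.* 23, 1955.
- Sokal, A. D. Monte Carlo methods for the self-avoiding walk. arXiv:hep-lat/9405016, 1994.

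## A Details of the Counterexample

Call $\mathcal C=\{0,\dots,B\}\times\{0,1\}$ the room. Let $v=2(d-2)$, and let $z_1,\dots,z_v$ be the unit lattice vectors orthogonal to its plane.

For $d\ge3$, the prefix starts at $(v,3)$ and does the following for $r=v,\dots,1$. It steps from $(r,3)$ to $(r,3)+z_r$. It visits every site of $[0,\max(B,v)]\times[0,3]+z_r$, ending at $(r-1,3)+z_r$. It then steps to $(r-1,3)$. Such a traversal exists because a rectangle with four rows has a Hamiltonian cycle containing its whole top row.

In every dimension, $P$ runs from $(v,3)$ to $(-1,3)$ and meets the line through these points only in the segment between them. Distant translates along this line can be joined by straight segments, so Fact 1 applies to $P$.

**Proof of Lemma 1.** Fix $\eta=\tau_t$ with $\vartheta=\vartheta_t>0$, and translate so that $P$ starts at the tip of $\eta$. Let $Z(\tau)$ count the completions of $\tau$ to length $n$, so that $\vartheta=Z(\eta P)/Z(\eta)$.

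All the $W_k$ visit the same sites outside $\mathcal C$. These include every outside neighbour of $\mathcal C$ except $X$, and $P$ also contains $X$. Since $\eta P$ is self-avoiding and $\eta$ is connected, $\eta$ avoids $\mathcal C$. Hence every $\eta W_k$ is self-avoiding.

At least $2B+4>|\mathcal C|$ steps remain after $\eta W_k$. Every completion therefore leaves the room through $X$, and it cannot re-enter. Before leaving, it takes $j$ steps east, one north and $j$ west, for some $0\le j<k$. Indeed, it cannot return after entering column $k$, or after moving east from a column whose two sites it has used.

The number $F_j$ of ways to finish from $X$ after this route does not depend on $k$. Also $F_j\ge Z(\eta P)$, because in any completion of $\eta P$ we can shorten the westward hairpin of $P$ by $2j$ steps. We have

$$Z(\eta W_k)=\sum_{j<k}F_j\le Z(\eta),\qquad p_k:=\pi(\text{north}\mid\eta W_k)=\frac{F_0}{Z(\eta W_k)} .$$

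So each $W_k$ has conditional probability at least $\vartheta$, and for $k<k'$,

$$p_k-p_{k'}\ge F_0F_k/Z(\eta)^2\ge\vartheta^2 .$$

The $M+1$ histories $\eta W_k$ have the same tip and the same $\phi^R$, since they differ only in columns beyond $R$. Two of them, say $k$ and $k'$, receive the same advice. If $y$ is the conditional mean of $\pi_{t+\ell_0}(\text{north})$ for their common statistic, they contribute at least $\vartheta[(p_k-y)^2+(p_{k'}-y)^2]\ge\vartheta^5/2$. $\square$

## B Proofs of Lemmas 2 and 3

We use the standard fact that two laws at total variation distance $\Delta$ have Hellinger affinity at most $\sqrt{1-\Delta^2}\le1-\Delta^2/2$.

**Proof of Lemma 2.** Let $\bar\pi_t=\mathbb E_\pi[\pi_t\mid\phi_t]$. Since $\log(\bar\pi_t(a)/\mu_t(a))$ is a function of $\phi_t$,

$$\mathbb E_\pi\mathrm{KL}(\pi_t\|\mu_t)=\mathbb E_\pi\mathrm{KL}(\pi_t\|\bar\pi_t)+\mathbb E_\pi\mathrm{KL}(\bar\pi_t\|\mu_t).$$

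This proves the first claim. For the second, $D_t\ge\frac12(\pi_t(a)-\mu_t(a))^2$, and $\mu_t(a)$ is constant given $\phi_t$. $\square$

**Proof of Lemma 3.** The process $f_t=1-q_t$ is a $Q$-martingale, and the likelihood ratio of step $t$ is $f_{t+1}/f_t$. Let $\Psi(f)=f\log f-f+1$. The left side of the lemma equals

$$\mathbb E_\pi\log\frac{f_\sigma}{f_s}=\frac1{Q(H^c)}\int\big(\Psi(f_\sigma)-\Psi(f_s)\big)\,dQ .$$

Now use $0\le\Psi(f)\le(1-f)^2$. $\square$

## C Proof for the Fixed-Range Case

**Proof of Theorem 1.** Take $\lambda\le1$ from Fact 1. For $0\le t\le n-\ell$, put

$$X_t=D_{t+\ell_0}-\tfrac14\lambda^4(I_t-\lambda).$$

Lemmas 1 and 2, with $\vartheta^5\ge\lambda^4(\vartheta-\lambda)$, give $\mathbb E_\pi[X_t\mid\tau_t]\ge0$. Each $X_t$ is determined by $\tau_{t+\ell}$ and lies in a fixed interval of length $2$.

Apply Hölder's inequality across the residue classes of $t$ modulo $\ell$, and Hoeffding's lemma within each class. For $u>0$ this gives $\mathbb E_\pi e^{-u\sum X_t}\le e^{u^2\ell n/2}$. With $x=\lambda^5n/8$, it follows that

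$$\pi\Big(\sum X_t\le-x\Big)\le e^{-\lambda^{10}n/(128\ell)} .$$

If $\sum X_t>-x$ and $\sum I_t\ge2\lambda n$, then $\sum D_t\ge x$.

Conditioning one step at a time and using $(1-D)e^D\le1$ gives $\mathbb E_\pi[\rho^{-1/2}e^{\sum D_t}]\le1$. Also $\mathbb E_\pi\rho^{-1}\le1$. By Cauchy–Schwarz,

$$\mathbb E_\mu\sqrt\rho=\mathbb E_\pi\rho^{-1/2}\le e^{-x}+\pi\Big(\sum D_t<x\Big)^{1/2}\le3e^{-cn},\qquad c=\frac{\lambda^{10}}{256\,\ell}.$$

The variance bound follows from $1=\mathbb E_\mu\rho\le(\mathbb E_\mu\sqrt\rho)^{2/3}(\mathbb E_\mu\rho^2)^{1/3}$. The last claim follows from $\mathbb E\sqrt{\bar\rho_N}\le\sqrt N\,\mathbb E_\mu\sqrt\rho$ and Markov's inequality. $\square$

## D Proofs for the Growing-Range Case

We use the following *cutting bounds* throughout. A set of self-avoiding walks of given length has uniform probability at most its weight. Cutting a path into self-avoiding pieces, and dropping the constraints between them, can only increase the total weight. An unconstrained piece of given length contributes at most $A$. For example, the walks of given length that visit $x$ at some time $\ge m$ have weight at most $AG_m(x)$.

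### D.1 Proof of Lemma 4

**(a)** Let $r=\lceil m/d\rceil$. Let $f(x)$ be $1/r$ times the weight of the self-avoiding walks from $0$ to $x$ with fewer than $r$ steps. From a walk of length at least $m$, cut $d$ initial pieces with lengths in $\{0,\dots,r-1\}$. Averaging over these lengths gives $G_m\le f^{*d}*G$.

We have $\|f\|_1\le A$ and $f\le G/r$. Put $p=d/(d-1)$. Splitting the sum at $|x|=\sqrt r$ and using Fact 2(iv) gives $\|f\|_p^p\le Cr^{(1-p)d/2}$. Young's inequality yields $\|f^{*d}\|_\infty\le\|f\|_p^d\le Cr^{-d/2}$. Therefore

$$G_m(x)\le Cr^{-d/2}\sum_{|y|\le\sqrt r}G(y)+A^d\sup_{|y|>\sqrt r}G(y)\le Cm^{1-d/2}.$$

Together with $G_m\le G$, this proves $G_m\le C\Gamma_m$.

Direct summation gives $\|\Gamma_m\|_2^2\le C\theta_m$, since $2d-4>d$. In $\sum_yG(y)\Gamma_m(x-y)$, the terms with $|y|\le\sqrt m$ sum to at most $Cm\cdot m^{1-d/2}$. For the other terms $G(y)\le C\Gamma_m(y)$, and Cauchy–Schwarz applies.

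Finally, in each term of $(G*G)(x)$ one argument has norm at least $|x|/2$. So $(G*G)(x)\le C\|G*\Gamma_{1+|x|^2}\|_\infty\le C(1+|x|)^{4-d}$.

**(b)** Let $\varphi_j(u)$ be the uniform probability on $\Omega_j$ that the diameter exceeds $u\sqrt j$. By Fact 2(ii), $\sup_j\varphi_j(u)\to0$ as $u\to\infty$.

Cut a walk of length $16j$ into $16$ equal pieces. If its diameter exceeds $4u\sqrt j$, then either one piece has diameter above $2u\sqrt j$, or two have diameter above $u\sqrt j/8$. Hence

$$\varphi_{16j}(u)\le A^{16}\big[16\,\varphi_j(2u)+256\,\varphi_j(u/8)^2\big].$$

It suffices to treat $p$ so large that $16A^{16}2^{-p}\le\frac12$. Choose $u_0\ge1$ with $256A^{16}8^p\sup_j\varphi_j(u_0/8)\le\frac12$. Then $U_j=\sup_uu^p\varphi_j(u)$ satisfies $U_{16j}\le\max(u_0^p,U_j)$ and $U_1\le1$. This proves (b) for powers of $16$.

A walk with $16^k\le j<16^{k+1}$ steps is covered by $16$ subwalks of length $16^k$. The cutting bounds then give the general case.

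**(c)** Let $\eta$ be the last $j$ steps of $\beta$. For every $z$,

$$0\le h_z(\eta)-h_z(\beta)\le A\sum_{i<m-j}G(\beta_i-\beta_m).$$

The weighted sum of the right side over $\beta\in\Omega_m$ is at most $A^2(G*G_j)(0)\le C\theta_j$. For fixed $j$, each of the finitely many sequences $h_z(\eta)$ converges as $z\to\infty$, by Fact 2(i) and (iii). Apply Markov's inequality, let $m\to\infty$, and then let $j\to\infty$. $\square$

### D.2 Proof of Theorem 2

We will choose constants $\delta\le1/4$, then $\varepsilon$, and then a large multiple $K$ of $4$, all depending only on $d$. Put

$$m=KR^2,\qquad L=\lceil m/\delta\rceil,\qquad\theta=\theta_m .$$

Fix a time $s$ with $2L\le s\le n-L$. Write a path, up to translation, as $\alpha\beta\zeta$ with $\beta=\omega[s-m,s]$. Index the outer parts away from $\beta$, so that $\alpha_i=\omega_{s-m-i}$ and $\zeta_j=\omega_{s+j}$.

Let $Q$ give weight $\kappa^{-n}$ to each path for which $\alpha\beta$ and $\beta\zeta$ are both self-avoiding. Its total mass is at most $A^3$. Given $\beta$, the parts $\alpha$ and $\zeta$ are independent under $Q$. Define

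- $H$: $\alpha_i=\zeta_j$ for some $i,j\ge1$;
- $H^\circ$: $\alpha_i=\zeta_j$ for some $i,j\in[\delta m,L]$;
- $E$: $|\alpha_i-\zeta_j|\le R$ for some $i\ge1$ and $0\le j\le L$.

Then $\pi=Q(\cdot\mid H^c)$ and $1\le Q(H^c)\le A$.

**Step 1: Upper bounds on collisions.** We claim that

$$Q(H)\le C\theta,\qquad Q(H\setminus H^\circ)\le C\sqrt\delta\,\theta. \tag{1}$$

Cut at $\alpha_i$, $\zeta_0$ and $\zeta_j$. The piece from $\alpha_i$ to $\zeta_0$ is self-avoiding and has at least $m$ steps. So $Q(H)\le A^2(G_m*G)(0)\le C\theta$.

Collisions with $j<\delta m$ contribute at most $A^3\delta m\|G_m\|_\infty\le C\delta\theta$. Those with $j>L$ contribute at most $C\theta_L\le C\sqrt\delta\,\theta$. The same bounds hold for $i$ by symmetry.

**Step 2: A lower bound on collisions.** We claim that for large $m$, with $c_0$ independent of $\delta$,

$$Q(H)\ge c_0\theta. \tag{2}$$

Let $\xi,\xi'$ be independent and uniform on $\Omega_{2n}$. Let $J$ count the sites in $\xi[3m,4m]\cap\xi'[3m,4m]$, and put $g(x)=\mathbb P(x\in\xi[3m,4m])$. Lemma 4(b) gives $\sum_{|x|\le C\sqrt m}g(x)\ge m/2$. By Cauchy–Schwarz, $\mathbb EJ=\sum_x g(x)^2\ge c\theta$. Also

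$$\mathbb EJ^2\le A^2\sum_{x,y}\big(G_m(x)+G_m(y)\big)^2G(x-y)^2\le C\theta .$$

Thus $\mathbb P(J>0)\ge(\mathbb EJ)^2/\mathbb EJ^2\ge c\theta$.

Call the pair *bad* if there are a site $x$ counted by $J$ and a site $y\in\xi[0,2m]$ such that either $\xi'$ visits $y$ after $x$, or $y\in\xi[m,2m]$ and $\xi'$ visits $y$ before $x$. These two cases have probability at most

$$A^2\sum_{x,y}G(y)G_m(x-y)\,G_m(x)G(x-y)\quad\text{and}\quad A^2\sum_{x,y}G_m(y)G_m(x-y)\,G(y)G(x-y).$$

Each is at most $A^2\|G*G_m\|_\infty^2\le C\theta^2$. So for large $m$, with probability at least $c\theta$, we have $J>0$ and the pair is not bad.

For such a pair, let $y=\xi_i=\xi'_j$ be the last site of $\xi'$ that lies in $\xi[0,2m]$. Then $i<m$, and $\xi'$ visits $y$ before every site counted by $J$. Let $\beta=\xi[i,i+m]$, and let $\zeta$ be the next $n-s$ steps of $\xi$. Let $\alpha$ be the reversal of the $s-m$ steps of $\xi'$ that follow time $j$.

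Both $\alpha\beta$ and $\beta\zeta$ are self-avoiding. Both $\alpha$ and $\zeta$ have at least $4m$ steps, so they contain the sites counted by $J$, and $H$ holds. The discarded pieces are two walks from $0$ to $y$ and two tails. Their total weight is at most $A^2\|G\|_2^2<\infty$. This proves (2).

**Step 3: Close approaches.** We claim that

$$Q(E)\le CR^{d-4}\theta=CK^{2-d/2}. \tag{3}$$

Let $r=R^2\le m/4$, and let $o=s-m/2$ be the middle time of $\beta$. For $t\le o-m/4$ and $t'\ge o+m/4$, let $V_t$ and $V'_{t'}$ be the diameters of $\omega[(t-r)\vee0,t]$ and $\omega[t',(t'+r)\wedge n]$.

On $E$, move each of the two times of a close approach towards $o$ by $0,\dots,r-1$. This gives $r^2$ pairs $(t,t')$ with

$$|\omega_t-\omega_{t'}|\le R+V_t+V'_{t'} .$$

Cut at $o$ and at the ends of the two short pieces. By Lemma 4(b), the pairs of short pieces with $R+V+V'\ge|u|$ have weight at most $C(1+|u|/R)^{-d-1}$. Summing over $t$ and $t'$ gives

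$$r^2Q(E)\le C\sum_u(G*G_{m/4})(u)\,(1+|u|/R)^{-d-1}\le C\theta R^d .$$

**Step 4: Regular middle parts.** For fixed $\beta$ and $\zeta$, the parts $\alpha$ for which $H^\circ$ holds have weight at most $LA\|G_{\lceil\delta m\rceil}\|_\infty\le C_\delta\theta$. The same holds with $\alpha$ and $\zeta$ exchanged.

Call $\beta$ *regular* if the parts $\alpha$ compatible with it have weight at least $\varepsilon$, and so do the parts $\zeta$. For irregular $\beta$, sum over the side of small weight and apply the preceding bound to the other side. This gives

$$Q(H^\circ,\ \beta\text{ irregular})\le2A\varepsilon C_\delta\theta. \tag{4}$$

For regular $\beta$, with $\Lambda=C_\delta/\varepsilon$,

$$Q(H^\circ\mid\beta,\zeta)\le\Lambda\theta,\qquad Q(H^\circ\mid\alpha,\beta)\le\Lambda\theta. \tag{5}$$

**Step 5: Comparing two histories.** Given $\beta$, let $\nu$ be the $Q$-law of $\zeta$, and let $\alpha'$ be an independent copy of $\alpha$. Primes denote quantities defined with $\alpha'$ in place of $\alpha$. For fixed $\alpha,\alpha',\beta$, we view the events above as events for $\zeta$, and put $q=\nu(H)$.

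Let $\Delta_s$ be the total variation distance between the laws of the next $L$ steps under $\pi$ and under $\mu$, given $\tau_s=\alpha\beta$. Put $Y=(1-q)\Delta_s$, with $Y=0$ if $q=1$.

Let $T$ be the first $j\ge0$ at which $\zeta_j$ is within distance $R$ of some $\alpha_i$ with $i\ge1$. Put $F=\{T\le L,\ T<T'\}$. This event is decided by time $T\wedge T'\wedge L$. Before that time, the sampler receives the same input after $\alpha\beta$ as after $\alpha'\beta$. It therefore gives $F$ the same probability $p$ in both cases, and

$$Y\ge|\nu(F\setminus H)-(1-q)p|,\qquad Y'\ge|\nu(F\setminus H')-(1-q')p| .$$

Multiply these by $1-q'$ and $1-q$ respectively, and add to eliminate $p$:

$$Y+Y'\ge(1-q)\nu(F\setminus H')-(1-q')\nu(F\setminus H)\ge\nu(F\cap H)-\nu(F\cap H')-q\,\nu(F).$$

Since $F\subset E$ and $H^\circ\setminus E'\subset F\cap H$,

$$Y+Y'\ge\nu(H^\circ)-\nu(H\cap E')-\nu(H'\cap E)-\nu(H)\nu(E). \tag{6}$$

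For regular $\beta$, the right side is at most $\Lambda\theta$ by (5). So (6) remains true when $Y$ and $Y'$ are each truncated at $\Lambda\theta$.

Integrate over $\alpha$, $\alpha'$ and regular $\beta$. Each of the three subtracted terms contributes at most $Q(H\setminus H^\circ)+\Lambda\theta\,Q(E)$. This follows from the first bound in (5) for the first two terms, and from the second bound for the third. With (1)–(4), we obtain

$$2\int\min(Y,\Lambda\theta)\,dQ\ge\theta\big(c_0-C\sqrt\delta-2A\varepsilon C_\delta-C\Lambda K^{2-d/2}\big).$$

Choose $\delta$, then $\varepsilon$, then $K$, so that the bracket is at least $c_0/2$. Then $Q(Y\ge c_1\theta)\ge c_1$ for some $c_1>0$ independent of $K$.

Increase $K$ so that $Q(q>\frac12)\le2Q(H)\le c_1/2$. Since $\Delta_s\ge Y$ and $\pi(\alpha\beta)\ge(1-q)Q(\alpha\beta)/A$,

$$\pi(\Delta_s\ge c_1\theta)\ge c_2:=c_1/(4A). \tag{7}$$

**Step 6: Summing over blocks.** For $n\ge6L$, the times $s=2L,3L,\dots$ with $s\le n-L$ start at least $n/(2L)$ disjoint blocks. By the chain rule, Pinsker's inequality and (7),

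$$\mathcal D(\mu)\ge2\sum_s\mathbb E_\pi\Delta_s^2\ge c\,n\theta^2/L\ge c\,nR^{6-2d}.$$

For the number of runs, put $\Sigma=\frac12\sum_s\Delta_s^2$. By (7), with $\pi$-probability at least $c_2/2$, at least a fraction $c_2/2$ of the blocks have $\Delta_s\ge c_1\theta$. On this event $\Sigma\ge x:=c\,nR^{6-2d}$.

Conditioning block by block, with the affinity bound of Appendix B, gives $\mathbb E_\pi[\rho^{-1/2}e^{\Sigma}]\le1$. Hence $\pi(\rho>e^x)\ge c_2/2-e^{-x/2}$.

A single run has $\rho>e^x$ with probability at most $e^{-x}$. So $\mathbb E\min(\bar\rho_N,1)\le\pi(\rho\le e^x)+Ne^{-x}$, and

$$\mathbb E|\bar\rho_N-1|\ge c_2/2-e^{-x/2}-Ne^{-x}\ge c_2/2-2Ne^{-x/2}.$$

The claim follows with $\varepsilon_0=c_2/4$. $\square$

### D.3 Proof of Theorem 3

Uniform steps give $\mathcal D\le n\log(2d)$, so we may assume that $R$ is large. Fix $0<\delta<1$, and put

$$m=\lceil R^{2-\delta}\rceil,\qquad J=\lceil\log^2R\rceil,\qquad L=2Jm,\qquad\varepsilon=1/(12A).$$

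Call a quantity *negligible* if it is $O_{p,\delta}(R^{-p})$ for every $p$. By Lemma 4(b), for each $j\le L$, the $j$-step self-avoiding walks of diameter greater than $R/4$ have negligible weight.

**Step 1: The sampler.** Let $s$ be a multiple of $m$. Call a site of $\tau_s$ *near* if it is within $R/2$ of $\omega_s$, and *far* otherwise. Let $Q^s$ give weight $\kappa^{-n}$ to each path for which $\omega[0,s]$ and $\omega[s,n]$ are self-avoiding and no near site is visited after time $s$. Let $H$ be the event that a far site is visited after time $s$. Then $\pi=Q^s(\cdot\mid H^c)$ and $Q^s(H^c)\ge1$.

For $s\le t<s+m$, let $\mu_t=Q^s_t$ if $\omega[s,t]$ lies within $R/2$ of $\omega_t$ and this step law is defined. Otherwise let $\mu_t$ be uniform on all $2d$ steps. The law $Q^s_t$ depends only on $t$, on $\omega[s,t]$ and on the near sites. Under the stated condition these can be read from $\phi_t^R$, and so can the condition itself. Thus $\mu$ has range $R$, and it is positive on $\Omega_n$.

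At each time, the uniform step is used with negligible $\pi$-probability and costs at most $\log(2d)$. The first block has no far sites. By Lemma 3, it therefore suffices to find, for each later block, a stopping time $\sigma\ge(s+m)\wedge n$ with

$$\int q_\sigma^2\,dQ^s\le C_\delta J\theta_m^2. \tag{8}$$

Indeed, (8) gives $\mathcal D(\mu)\le C_\delta\,nJm^{3-d}$, which is the theorem after renaming $\delta$.

**Step 2: The stopping time.** If $n\le s+L$, take $\sigma=n$. Then $q_\sigma=\mathbf 1_H$. The event $H$ forces $\omega[s,n]$ to have diameter greater than $R/2$, so its weight is negligible.

Otherwise, put $t_k=s+(2k-1)m$ for $1\le k\le J$. Call $t_k$ *open* if

$$h_{n-t_k}\big(\omega[t_k-m,t_k]\big)\ge2\varepsilon .$$

Let $\sigma$ be the first open time, or $t_J$ if there is none.

The self-avoiding pieces $\omega[t_k-m,t_k+m]$ for which $t_k$ is not open have weight

$$\sum_{\beta\in\Omega_m:\ h_{n-t_k}(\beta)<2\varepsilon}\kappa^{-m}h_m(\beta)\le3\varepsilon A+o(1)\le\tfrac12,$$

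by Lemma 4(c) and $h_m\le A$. These $J$ pieces share no steps. So the event that no time is open has weight at most $A^22^{-J}$, which is negligible. The event that $\omega[s,s+L]$ has diameter greater than $R/4$ is also negligible.

**Step 3: The conditional weight.** It remains to consider histories $\tau=\tau_t$ for which $t=t_k$ is open and $\omega[s,t]$ has diameter at most $R/4$. Such a history is self-avoiding, and its far sites are at distance at least $R/4$ from $\omega_t$. Define

$$\Phi=\sum_{i\le t-m}G(\omega_i-\omega_t),\qquad\Phi'=\sum_{i\le t}G(\omega_i-\omega_t)\,\mathbf 1\{|\omega_i-\omega_t|\ge R/4\}.$$

Let $g$ be the weight of the continuations of $\tau$ allowed by $Q^s$, and let $u$ be the weight of those in $H$. Then $q_t=u/g$. The cutting bounds give

$$g\ge2\varepsilon-A\Phi,\qquad u\le A\min(\Phi,\Phi').$$

If $A\Phi\le\varepsilon$, these imply $q_t\le A\Phi/\varepsilon$. If not, the same bound holds because $q_t\le1$. The contribution of $\tau$ to (8) is therefore at most

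$$\kappa^{-t}gq_t^2=\kappa^{-t}uq_t\le C\kappa^{-t}\Phi\Phi' .$$

Read $\tau$ backwards from its tip, and expand $\Phi\Phi'$ over a site $y$ from $\Phi$ and a site $y'$ from $\Phi'$. Since $\sqrt m\le R$, we have $G(y')\le C\Gamma_m(y')$ for $|y'|\ge R/4$. The two possible orders of $y$ and $y'$ give

$$\sum_{\tau\in\Omega_t}\kappa^{-t}\Phi\Phi'\le C\sum_yG_m(y)G(y)\,(G*\Gamma_m)(y)+A\sum_{|y'|\ge R/4}G(y')^2\,(G*G)(y').$$

By Lemma 4(a), this is at most $C\theta_m^2+CR^{8-2d}\le C\theta_m^2$. Summing over the $J$ values of $k$ proves (8). $\square$

### D.4 Proof of Corollary 1

In case 1, Theorem 3 gives $\mathcal D_n(R)\to0$. Pinsker's inequality then gives $\mathbb E_\mu|\rho-1|\to0$ for the optimal sampler.

In case 2, the lower bound on $N$ is Theorem 2, which applies because $\gamma<1/4$. For the upper bound, take the optimal sampler and put $y=\exp(4(\mathcal D_n(R)+1)/\varepsilon)$. Since $\mathbb E_\pi(\log\rho)^+\le\mathcal D_n(R)+1$, we have $\pi(\rho>y)\le\varepsilon/4$. Truncating $\rho$ at $y$ gives

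$$\mathbb E|\bar\rho_N-1|\le\sqrt{y/N}+2\pi(\rho>y).$$

So $N=\lceil4y/\varepsilon^2\rceil$ runs suffice, and Theorem 3 bounds $y$. $\square$

### D.5 Proof of Corollary 2

For bounded $b$, apply Theorem 2 with $R=b$. For large $b$, put $R=\lceil b^{1/2+\delta/(2d-6)}\rceil$ and $b_t=\min(b,n-t)$. Let $\mu'_t$ be the scanning rule that counts only continuations of diameter at most $R$, and is uniform if there are none. It is a function of $\phi_t^R$.

Let $e_t$ be the total variation distance between $\mu_t$ and $\mu'_t$. Lemma 4(b) gives $e_t\le C_\delta b^{-2d}/h_{b_t}(\tau_t)$. The cutting bounds give $\pi(\tau_t)\le A\kappa^{-t}h_{b_t}(\tau_t)$. Hence $\mathbb E_\pi e_t\le C_\delta b^{-2d}$.

Let $\eta=b^{-d}$ and $\mu''_t=(1-\eta)\mu'_t+\eta/(2d)$. This is a sampler of range $R$, and for every step $a$,

$$\log\frac{\mu_t(a)}{\mu''_t(a)}\le\frac{\mu'_t(a)+e_t}{\mu''_t(a)}-1\le2\eta+\frac{2d\,e_t}{\eta}.$$

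Summing over $t$ and applying Theorem 2, we obtain for large $b$

$$\mathcal D(\mu)\ge\mathcal D(\mu'')-C_\delta\,nb^{-d}\ge c_\delta\,n\,b^{3-d-\delta}.\qquad\square$$
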